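# Mixed Membership Estimation When Most Nodes Are Nearly Pure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many economic and social networks, a minority of the nodes is shared between communities and the rest are nearly pure. We study such networks under the Degree-Corrected Mixed-Membership (DCMM) model with $n$ nodes and $K$ communities. The error bound of Jin, Ke and Luo for Mixed-SCORE, and its refinement by Ke and Wang, are polynomial in the signal-to-noise ratio $s$ however few nodes are mixed. Community detection, in contrast, has exponential rates. We propose a polynomial-time method, Purified Mixed-SCORE, whose error bound adapts to the unknown amount of mixing and connects the two regimes. The bound allows severe degree heterogeneity, weak signals, growing $K$ and bounded average degree. For fixed $K$ and any prescribed degrees and mixing levels, we prove a lower bound of the same form. With comparable degrees, balanced communities and $m$ mixed nodes, the mean squared error improves from $\log(n)/s$ to $m\log(en/m)/(ns)+e^{-cs}$.

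## 1 Introduction

Empirical work on trade, friendship and political networks often summarizes each node by its position relative to a few latent communities. These summaries then enter regressions or models of peer effects, so their accuracy matters.

The statistical theory has two branches. *Community detection* assumes that every node belongs to one community. Its minimax error decays exponentially in the signal-to-noise ratio (Zhang and Zhou, 2016; Gao et al., 2018).

*Mixed membership estimation* (Airoldi et al., 2008) gives each node a vector of community weights. Jin, Ke and Luo (2024), henceforth JKL, introduced Mixed-SCORE for this problem and proved a polynomial rate in their Theorem 3.2. Mao et al. (2021) obtained node-wise bounds without degree correction. Ke and Wang (2025) found the optimal dependence on the degrees, up to a logarithmic factor.

The lower bounds of Jin and Ke (2017) and Ke and Wang (2025) leave little room in the worst case. They do not determine the attainable error when most nodes are pure or nearly so. Noskov and Panov (2023) use abundant pure nodes to improve the rate for the connectivity matrix, but not for the memberships. Arroyo and Levina (2022) estimate sparse memberships by iterative thresholding, with guarantees on the fixed points of the iteration. To our knowledge, the minimax rate between the two branches has not been determined. It is the subject of this paper.

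### 1.1 A motivating example: Two camps and a few moderates

In the political blog network analyzed by JKL, most blogs have a clear orientation. A fit by Qing and Wang (2021) classifies about 88% of them as highly pure and about 4% as highly mixed.

As an idealization, take two camps with at least $n/4$ pure nodes each, and $m\ge1$ mixed nodes whose number and identities are unknown. Let all degree parameters be of order $\bar\theta$. Let links between camps be less likely than links within a camp by a factor $1-\beta$, and put $s=n\bar\theta^2\beta^2$. The available bounds are as follows.

| Result | Mean squared error, up to constants | Restriction |
|---|---|---|
| JKL, Theorem 3.2; Ke and Wang (2025) | $\log(n)/s$ | degrees $\gg\log n$ |
| JKL, Theorem 3.5 | $1/s$ | degrees $\gg\log n$, special memberships |
| Gao et al. (2018) | $e^{-cs}$ | no mixed nodes |
| This paper | $\frac mn\min\{1,\frac{\log(en/m)}{s}\}+e^{-cs}$ | none of these |

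For $\beta$ bounded away from 1, the last line is minimax optimal up to the value of $c$.

### 1.2 Main results and contributions

We describe a network by two decreasing functions. The *mixing profile* $\epsilon(u)$ is the fraction of nodes at distance more than $u$ from every pure membership. The *noise profile* $Q(u)$ is a Laplace transform of the degree parameters, and it measures the fraction of nodes whose noise exceeds $u$.

Our main result (Theorem 3.3) bounds the mean squared error by a constant multiple of
$$\int_0^1\min\{\epsilon(u)+n^{-1},\,Q(u)\}\,u\,du+Q(c)+\rho_+^2+n^{-3}.$$
Here $Q(c)$ is a classification error. The vertex hunting term $\rho_+$ vanishes when each community has enough nearly pure nodes.

Replacing $\epsilon$ by 1 recovers the known worst-case rates, and $\epsilon=0$ gives the exponential behavior of community detection. The estimator knows neither profile. Theorem 3.4 shows that the first two terms are necessary for each given pair of profiles.

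The idea of the last step of our method comes from sparse normal means. The rate $m\log(n/m)$ there is due to Donoho et al. (1992), and adaptation by false discovery rate thresholding is due to Abramovich et al. (2006). Unequal variances are treated by Cavalier and Reiß (2014) and, for testing, by Chhor et al. (2024). To use this idea in a network, we construct a pilot estimator whose node-wise errors obey joint tail bounds like those of independent variables, even at bounded degree (Theorem 3.1).

### 1.3 An application in network econometrics

In the example of Section 1.1, let an outcome follow $y_i=\pi_i'\vartheta+\varepsilon_i$, where $\pi_i$ is the membership vector. Suppose the errors are i.i.d., centered, of finite variance and independent of the network. Least squares on estimated memberships gives
$$\hat\vartheta-\vartheta=(\hat\Pi'\hat\Pi)^{-1}\hat\Pi'[(\Pi-\hat\Pi)\vartheta+\varepsilon].$$
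For consistent $\hat\Pi$, this is $O_P(n^{-1}\sum_i\|\hat\pi_i-\pi_i\|_1+n^{-1/2})$. A worst-case membership error of $s^{-1/2}$ makes this bound root-$n$ only for dense networks. By Theorem 3.3, it suffices that $s\ge C\log n$ and $m\le\sqrt{ns/\log n}$.

Section 2 presents the model and the method, Section 3 the theory, and Section 4 the limitations. All proofs are in the appendices.

## 2 A spectral method for nearly pure memberships

### 2.1 The DCMM model

The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means
$$\Omega_{ij}=\theta_i\theta_j\,\pi_i'P\pi_j,\qquad \Omega=\Theta\Pi P\Pi'\Theta .$$
Here $\Theta=\mathrm{diag}(\theta_i)$ with $\theta_i>0$, and the rows $\pi_i$ of $\Pi$ are probability vectors in $\mathbb R^K$, $K\ge2$. The matrix $P$ is symmetric, nonnegative and nonsingular, with unit diagonal. Node $i$ is pure if $\pi_i$ is a standard basis vector $e_k$. We define
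$$\delta_i=\min_k\|\pi_i-e_k\|_1,\qquad \epsilon(u)=n^{-1}\#\{i:\delta_i>u\}.$$

Estimates $\hat\pi_i$ are also probability vectors. For $q\in[1,2]$, the loss $\mathcal L_q$ is $n^{-1}\sum_i\|\hat\pi_i-\pi_i\|_1^q$, minimized over relabelings of the communities. In particular, $\mathcal L_2$ dominates the mean squared error used by JKL. We write $\|\cdot\|$ for the Euclidean and spectral norms.

### 2.2 A simplex from cross-fitted eigenvectors

Let $d_i$ be the degree of node $i$ and $\bar d$ the average degree. Put $H=\mathrm{diag}(H_i)$ with $H_i=d_i+\bar d$. Following Ke and Wang (2025), we use the regularized Laplacian $H^{-1/2}AH^{-1/2}$. Let $\hat\Lambda=\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_K)$ hold its $K$ leading eigenvalues, in decreasing magnitude. Let $\hat\Xi$ hold the eigenvectors, with rows $\hat\Xi_j$.

Split the nodes into two groups by fair coin flips. For each group $S$, compute $(H^S,\hat\Xi^S)$ from the subnetwork on $S$. Let $F_S\in\mathbb R^{n\times K}$ have zero rows outside $S$, and rows
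$$f_j=\frac{\hat\Xi^S_j}{\sqrt{H^S_j}+\|\hat\Xi^S_j\|\sqrt{\mathrm{tr}(H^S)/K}},\qquad j\in S.\tag{2.1}$$
For $i\notin S$, define
$$\hat y_i=(F_S'AH^{-1/2}\hat\Xi)^{-1}\sum_{j\in S}A_{ij}f_j,\qquad \hat r_i=\sqrt{\frac{n\bar d}{K}}\,\frac{\hat y_i}{d_i},\qquad \hat s_i=\frac{\hat\lambda_K^2}{K}\min(d_i,\bar d).\tag{2.2}$$

The $f_j$ act as instruments: they are bounded, informative about $\pi_j$, and independent of the edges of node $i$. Separating an initial fit from a node's own edges is a familiar device in community detection (Gao et al., 2018).

We will show that $\hat y_i$ approximates a linear image of $\theta_i\pi_i$, with the same map for both groups. Division by $d_i$ plays the role of the SCORE normalization (Jin, 2015) and places $\hat r_i$ near a simplex, as in JKL.

### 2.3 The Purified Mixed-SCORE algorithm

Input: $A$, $K$ and constants $\omega_1,\omega_2\ge1$. Output: $\hat\pi_1,\dots,\hat\pi_n$.

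* *Embedding step.* Compute (2.2).
* *Vertex hunting step.* Using only nodes of positive degree, let
$$\hat\rho_i=\min_{I\ne\emptyset}\max_{j\in I}\Big\{\|\hat r_i-\hat r_j\|+\omega_1\sqrt{\log(en/|I|)/(K\hat s_j)}\Big\}.$$
For $k=1,\dots,K$, let $\mathcal P$ be the projection orthogonal to $\hat v_1,\dots,\hat v_{k-1}$. Take $\hat v_k$ to be the $\hat r_i$ that maximizes $\|\mathcal P\hat r_i\|-2\hat\rho_i$.
* *Reconstruction step.* Let $\hat U$ have columns $\hat v_k/|\hat v_k'\hat\Lambda\hat v_k|^{1/2}$. The pilot estimate $\tilde\pi_i$ is the positive part of $\hat U^{-1}\hat y_i$, scaled to sum to one. If the positive part is zero, $\tilde\pi_i$ is uniform.
* *Purification step.* Let $\ell_K=\log(eK)$ and
$$\hat\delta_i=\min_k\|\tilde\pi_i-e_k\|_1,\qquad R_i=\#\{j:\hat\delta_j\ge\hat\delta_i\},\qquad \hat Q(u)=\frac1n\sum_je^{-\hat s_ju^2/\ell_K}.$$
*Keep* $\hat\pi_i=\tilde\pi_i$ if
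$$R_i>\omega_2\,n\,\hat Q(\hat\delta_i/\omega_2).\tag{2.3}$$
Otherwise *round*: let $\hat\pi_i$ be a basis vector nearest to $\tilde\pi_i$.

If a required inverse does not exist, the output is arbitrary. For each value of $|I|$, the minimum in $\hat\rho_i$ is found by sorting, so the running time is polynomial in $n$ and $K$.

Rule (2.3) treats a node as mixed when more nodes look at least as mixed than noise would explain. The second step is successive projection (Araújo et al., 2001) with a penalty on isolated points. Neighborhood counts are used for the same purpose by Jin, Ke, Moryoussef, Tang and Wang (2024).

## 3 Theoretical properties

Fix a constant $C_0\ge3$. Let $\bar\theta$ be the mean of the $\theta_i$, and put
$$G=\frac K{\|\theta\|_1}\sum_i\frac{\theta_i^2}{\theta_i+\bar\theta}\pi_i\pi_i',\qquad b=P\Pi'\theta .$$

**Assumption 1.** $\theta_{\max}\le C_0$ and $\|P\|_{\max}\le C_0$.

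**Assumption 2.** $\|G\|\le C_0$, $\|G^{-1}\|\le C_0$ and $\max_kb(k)\le C_0\min_kb(k)$.

Assumption 2 asks for balanced communities, with the degree weights of Ke and Wang (2025). For fixed $K$, its last part follows from the other conditions, with a larger constant. We need no eigengap and no lower bound on $\theta_{\min}$.

Let $\beta$ be the smallest singular value of $P$, and let $\alpha=\mathbf 1'\Omega\mathbf 1/\|\theta\|_1^2\le C_0$. The signal-to-noise ratios and the noise profile are
$$\bar s=\frac{n\bar\theta^2\beta^2}{\alpha K^3},\qquad s_i=\bar s\min\{\theta_i/\bar\theta,1\},\qquad Q(u)=\frac1n\sum_ie^{-s_iu^2/\ell_K}.$$
In place of a pure node assumption, we measure how well the vertices are represented. With $u_0$ defined by $Q(u_0)=1/C_0$, let
$$\rho=\max_k\min_{I\ne\emptyset}\max_{j\in I}\Big\{\sqrt K\|\pi_j-e_k\|_1+\sqrt{\log(en/|I|)/s_j}\Big\},\qquad \rho_+=\max\{\rho-C_0u_0,0\}.$$

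**Lemma 3.1 (The vertex hunting term).** *Let $c_0\in(0,1)$.*

*(a) If each community has a pure node with $\theta_j\ge c_0\bar\theta$, then $\rho^2\le\log(en)/(c_0\bar s)$.*

*(b) If each community has at least $c_0n/K$ such nodes, then $\rho_+=0$ whenever $C_0\ge C(c_0)$.*

*(c) If, for each $k$, at least $c_0n$ nodes of any degrees satisfy $\|\pi_j-e_k\|_1\le\bar s^{-1/2}$, then $\rho_+=0$ whenever $C_0\ge C(c_0,K)$.*

From now on, $\omega_1$ is a large enough constant depending on $C_0$, and $\omega_2$ is a large enough constant depending on $(C_0,\omega_1)$. Constants in the upper bounds depend only on these three numbers.

### 3.1 Large-deviation bounds for the pilot estimator

**Theorem 3.1 (Joint tail bounds).** *There are constants $c_*,C_1,C$, depending only on $(C_0,\omega_1)$, such that the following holds under Assumptions 1–2 if $\rho\le c_*$. There are random variables $Z_i\ge1$ with*
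$$\mathbb E\exp\Big(\sum_{i\in I}Z_i\Big)\le9^{|I|}\quad\text{for every set }I,\tag{3.1}$$
*and an event $\mathcal G$ of probability at least $1-Cn^{-3}$ on which, after relabeling,*
$$\|\tilde\pi_i-\pi_i\|_1\le C_1\big(\rho+\sqrt{Z_i/s_i}\big),\qquad 1\le i\le n.\tag{3.2}$$

Earlier row-wise bounds have $\log n$ in place of $Z_i$. Property (3.1) controls the number of nodes whose error exceeds any given level, which is what (2.3) needs.

### 3.2 Rates of Purified Mixed-SCORE

Let $\mathcal N(u)=n^{-1}\#\{i:\|\hat\pi_i-\pi_i\|_1>u\}$. We use the relabeling of Theorem 3.1 where it is defined, and any relabeling elsewhere.

**Theorem 3.2 (Distribution of the errors).** *Under Assumptions 1–2, for every $u>C\rho_+$,*
$$\mathbb E\,\mathcal N(u)\le C\min\{\epsilon(u/3)+n^{-1},\,Q(cu)\}+CQ(c)+Cn^{-3}.$$

**Theorem 3.3 (Error of Purified Mixed-SCORE).** *Under Assumptions 1–2, for every $q\in[1,2]$,*
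$$\mathbb E\,\mathcal L_q\le C\int_0^1\min\{\epsilon(u)+n^{-1},\,Q(u)\}\,u^{q-1}du+CQ(c)+C\rho_+^q+Cn^{-3}.$$
*If $\theta_{\min}\ge\bar\theta/C_0$, the term $n^{-1}$ can be deleted here and in Theorem 3.2.*

**Remark 1** *(Comparison with Mixed-SCORE).* Bounding the minimum by $Q(u)$ gives the worst-case bound
$$\mathbb E\,\mathcal L_q\le\frac Cn\sum_i\min\{1,(\ell_K/s_i)^{q/2}\}+C\rho_+^q+Cn^{-3}.\tag{3.3}$$
Suppose that JKL's Assumptions 1–4 hold, each community has a pure node, and $\theta_{\max}\le C\theta_{\min}$. Their matrix $G$ is then comparable to ours, and their $\beta_n$ is comparable to $\beta$. Their Assumption 4 makes the row sums of $P\Pi'\Theta^2\Pi$ comparable, and hence also the entries of $b$.

So our assumptions hold, and (3.3) with $q=2$ is at most $C\alpha K^3\log(n)/(n\bar\theta^2\beta^2)+Cn^{-3}$. This contains their bound, including its dependence on $K$.

**Remark 2** *(Comparison with Mixed-SCORE-Laplacian).* For fixed $K$ and $\bar s\gg\log n$, Ke and Wang (2025) prove
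$$\mathbb E\mathcal L_1\le C\sqrt{\log n}\;n^{-1}\sum_i\min\{1,s_i^{-1/2}\}$$
under the condition of Lemma 3.1(a). This also follows from (3.3). When $\rho_+=0$, Theorem 3.3 improves on (3.3) at every scale $u$ where $\epsilon(u)+n^{-1}\ll Q(u)$.

**Remark 3** *(Comparison with community detection).* Suppose $\rho_+=0$ and $m$ nodes are mixed. Letting $u\downarrow0$ in Theorem 3.2 shows that $\hat\pi_i=\pi_i$ exactly, except for an expected number $C(m+1+nQ(c))$ of nodes. The term $Q(c)$ has the form of the minimax risk of Gao et al. (2018). Remark 7 of JKL contrasts the exponential and polynomial rates. Here one estimator attains both.

### 3.3 Rate optimality for given degrees and mixing levels

Fix $K$ and $C_*\ge2$. Consider any $(\theta,P)$ with
$$\|\theta\|_1\ge16K,\quad \theta_{\max}^2\|P\|_{\max}\le1-C_*^{-1},\quad C_*^{-1}\le P_{kl}\le C_*,\quad \|P(e_1-e_2)\|_\infty\le C_*\beta.\tag{3.4}$$
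The conditions on $P$ alone cover every fixed positive $P$ and the weak-signal family $(1-\beta)\mathbf 1\mathbf 1'+\beta I$, $\beta\le1/2$. Here $\alpha\asymp1$. Let $Q_0$ be the function $Q$ with $\alpha$ replaced by 1, which does not depend on $\Pi$.

For $2\ge a_1\ge\dots\ge a_n\ge0$, let $\epsilon_a(u)=n^{-1}\#\{l:a_l>u\}$. Let $\mathcal C(a)$ be the set of $\Pi$ for which Assumptions 1–2 hold, $\rho_+=0$ and $\epsilon\le\epsilon_a$. Put
$$\mathcal R_q(a)=\int_0^1\min\{\epsilon_a(u),Q_0(u)\}\,u^{q-1}du .$$

**Theorem 3.4 (Minimax risk).** *Suppose (3.4) holds and $C_0\ge C(K,C_*)$. For every $a$ and $q\in[1,2]$,*
$$\inf_{\hat\Pi}\sup_{\Pi\in\mathcal C(a)}\mathbb E\,\mathcal L_q\ge c\,\mathcal R_q(a)+c\,Q_0(C),$$
*even if $(\theta,P,a)$ is known. If $a_1\ge1$, Purified Mixed-SCORE satisfies*
$$\sup_{\Pi\in\mathcal C(a)}\mathbb E\,\mathcal L_q\le C\,\mathcal R_q(a)+C\,Q_0(c).$$
*The constants may also depend on $K$ and $C_*$.*

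**Remark 4** *(Two examples).* Let $q=2$, and allow $m\ge1$ arbitrarily mixed nodes.

* With comparable degrees, $\mathcal R_2\asymp\frac mn\min\{1,\log(en/m)/\bar s\}$. This is the exact minimax order whenever $m/n\ge e^{-c'\bar s}$, for a small constant $c'$.
* Suppose $\bar s\ge1$, and the fraction of nodes with $\theta_i\le t\bar\theta$ is of order $t^\nu$ for $1/\bar s\le t\le1$, where $\nu>1$. Then $Q_0(u)\asymp\min\{1,(\bar su^2)^{-\nu}\}$ for bounded $u$. For all $m$, the exact minimax order is $(m/n)^{1-1/\nu}/\bar s+\bar s^{-\nu}$.

Thus low-degree nodes change the exponent of $m/n$, although the worst-case rate is $1/\bar s$ in both examples.

**Remark 5** *(A fixed threshold).* With comparable degrees and $\bar s\gg\log n$, rounding Mixed-SCORE at its uniform error level gives $m\log(n)/(n\bar s)$. This is optimal when $m\le n^{1-c}$. That argument gives nothing for $\bar s\lesssim\log n$, and it does not give $\mathcal R_q(a)$ in general.

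## 4 Discussion

For fixed $K$ and well-represented vertices, the difficulty of membership estimation is governed by the pointwise minimum of the mixing and noise profiles. A single spectral method adapts to both.

Several limitations remain.

* The constant in $Q(c)$ is not sharp. When no node is mixed, the result of Gao et al. (2018) is more precise.
* The lower bound is for fixed $K$ and $\rho_+=0$. We do not claim that the dependence on $K$ or $\rho_+$ is optimal.
* Under severe degree heterogeneity, Assumption 2 and JKL's balance condition use different weights, so Remark 1 does not apply.
* We have not calibrated $\omega_1,\omega_2$ or tested the method numerically.

## Appendix A: Consequences of the Regularity Conditions

### A.1 Notation and basic bounds

Let $T=\|\theta\|_1$ and $X=\Theta\Pi$, with rows $x_i=\theta_i\pi_i$. Put
$$\mu_i=\sum_j\Omega_{ij}=x_i'b,\qquad \bar\mu=\frac1n\sum_i\mu_i=\alpha T\bar\theta,\qquad h_i=\mu_i+\bar\mu,\qquad \kappa=K\alpha,\qquad \lambda=\beta/\kappa .$$
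Then $K\bar s=\lambda^2\bar\mu$. For a set $I$, the symbols $d_I,\mu_I,h_I$ denote sums over $I$.

The number $\alpha T$ is a weighted average of the $b(k)$. Hence
$$b(k)\asymp\alpha T,\qquad\mu_i\asymp\alpha T\theta_i,\qquad Ks_i\asymp\lambda^2\min(\mu_i,\bar\mu).\tag{A.1}$$
Since $(\Pi'\theta)_l\ge TG_{ll}/K\ge cT/K$, we have $1\le\|Pe_k\|_1\le CKb(k)/T\le C\kappa$. Also $\beta^2\le\|Pe_k\|^2\le C_0\|Pe_k\|_1$. Therefore
$$c\le\kappa\le CK,\quad\beta^2\le C\kappa,\quad\lambda\le C,\quad K\bar s\le C\bar\mu,\quad K^2\bar s\le CT^2/n\le Cn.\tag{A.2}$$

We always have $\rho\ge\bar s^{-1/2}$. So in Appendices B and C, which prove Theorem 3.1, we may assume that $\bar s$ exceeds a large constant. Then $\bar\mu/K$ and $n$ are large too, and $\Omega_{ij}\le C_0\theta_i\theta_j$ gives
$$\Omega_{ij}\le\frac{CK\mu_i\mu_j}{n\bar\mu}\le\frac{\mu_i\mu_j}n,\qquad\Omega_{ii}\le C\min\{1,\mu_i/\bar\mu\},\qquad0.9\mu_i\le\mathbb Ed_i\le\mu_i.\tag{A.3}$$

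### A.2 Proof of Lemma 3.1

For (a), take $I$ to be the pure node. For (b), taking $I$ to be the given pure nodes yields $\rho^2\le\log(eK/c_0)/(c_0\bar s)$. On the other hand, $s_i\le\bar s$ gives $u_0^2\ge\ell_K/\bar s$.

For (c), fix $k$. Let $I$ consist of the $\lceil c_0n/2\rceil$ given nodes with the largest $s_j$, and let $s^*=\min_Is_j$. At least $c_0n/2$ nodes have $s_j\le s^*$. So $Q(1/\sqrt{s^*})\ge c_0/(2e)\ge1/C_0$, and $u_0\ge1/\sqrt{s^*}\ge\bar s^{-1/2}$. Hence $\rho\le(\sqrt K+\sqrt{\log(2e/c_0)})u_0\le C_0u_0$. ∎

## Appendix B: Spectral Analysis of the Laplacian

### B.1 Concentration

**Lemma B.1.** *With probability at least $1-Cn^{-3}$, the following hold.*

*(a) $\bar\mu/2\le\bar d\le2\bar\mu$. There is a set $\mathcal E$ such that $h_i/4\le H_i\le4h_i$ for $i\notin\mathcal E$, and $\sum_{i\in\mathcal E}(H_i+h_i+h_i^2/H_i)\le Cn$.*

*(b) $\|H^{-1/2}(A-\Omega)H^{-1/2}\|\le C\bar\mu^{-1/2}$.*

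*Proof. Step 1: degrees.* Each $d_I$ is a sum of independent variables in $[0,2]$. By (A.3) and Chernoff's bound, for an absolute $c_1>0$,
$$\mathbb P(d_I\le\mu_I/2)\le e^{-c_1\mu_I},\qquad\mathbb P(d_I\ge z)\le e^{-c_1z}\quad\text{for }z\ge2\mu_I.\tag{B.1}$$
This gives the claim on $\bar d$. Let
$$B=\{i:\mu_i\ge\bar\mu,\ d_i\le\mu_i/2\},\qquad B^+=\{i:d_i>2h_i\},\qquad\mathcal E=B\cup B^+.$$
Then $H_i\ge h_i/4$ off $B$, and $H_i\le4h_i$ off $B^+$. Since $d_{B^+}\ge2\mu_{B^+}$, a union bound in (B.1) over all $2^n$ sets gives $d_{B^+}\le Cn$ with probability at least $1-e^{-n}$.

Let $\mu_*=4c_1^{-1}\log n$. With probability at least $1-n^{-3}$, no node with $\mu_i>\mu_*$ lies in $B$. If $\bar\mu>\mu_*$, this makes $B$ empty.

Otherwise let $B_0=\{i\in B:\mu_i\le\mu_*\}$. Expand $\prod_i[1+1\{i\in B_0\}(e^{\mu_i^2/\mu_*^2}-1)]$ and use $\mathbb P(I\subset B)\le e^{-c_1\mu_I}$. This gives
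$$\mathbb E\exp\Big(\sum_{i\in B_0}\frac{\mu_i^2}{\mu_*^2}\Big)\le\prod_{i:\mu_i\ge\bar\mu}\Big(1+\frac{2\mu_i^2e^{-c_1\mu_i}}{\mu_*^2}\Big)\le\exp\Big(\frac n{2\mu_*^2\bar\mu^3}\Big).$$
By Markov's inequality, outside a further event of probability $\exp(-n/(2\mu_*^5))\le Cn^{-3}$,
$$\sum_{i\in B}\mu_i^2\le n\bar\mu^{-3}.\tag{B.2}$$
The summand in (a) is at most $Cd_i$ on $B^+$ and at most $C\mu_i^2$ on $B$. This proves (a).

*Step 2: a matrix inequality.* We use Theorem 2.5 and Lemma 4.1 of Benaych-Georges et al. (2020), in the following form. Let $W$ be symmetric with zero diagonal and independent centered entries above it. Suppose that $\sum_j\mathbb EW_{ij}^2\le1$, $\mathbb EW_{ij}^2\le\kappa_0/n$ and $|W_{ij}|\le1/2$, where $\kappa_0\ge1$ and $n^{1/13}\kappa_0^{-1/12}\ge2$.

Then, for an absolute $z_0\ge2$, the nonbacktracking matrix of $W$ has spectral radius below $z_0$ with probability at least $1-Cn^{-3}$. Moreover, a number $z$ with $|z|>1/2$ is one of its eigenvalues if and only if $\Gamma(z)$ is singular, where
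$$\Gamma_{ii}(z)=1+\sum_j\frac{W_{ij}^2}{z^2-W_{ij}^2},\qquad\Gamma_{ij}(z)=-\frac{zW_{ij}}{z^2-W_{ij}^2}\quad(i\ne j).$$

We now argue as in that paper and in Alt et al. (2021). Since $\Gamma(z)\to I$ as $z\to\pm\infty$, both matrices $\Gamma(\pm z_0)$ are positive definite on this event. The diagonal entries of $z_0\Gamma(\pm z_0)$ are at most $z_0+\frac23\sum_jW_{ij}^2$. The off-diagonal entries differ from $\mp W_{ij}$ by at most $W_{ij}^2/3$. Diagonal dominance gives $\pm W\preceq\mathrm{diag}(z_0+\sum_jW_{ij}^2)$.

Take $W_{ij}=\sqrt{\bar\mu}\,(A_{ij}-\mathbb EA_{ij})/\sqrt{h_ih_j}$. By (A.2)–(A.3), the conditions hold with $\kappa_0=CK\le C\sqrt n$. Also $\sum_jW_{ij}^2\le(d_i+\mu_i)/h_i$. Adding the diagonal of $\Omega$, we obtain
$$\pm(A-\Omega)\preceq C\bar\mu^{-1/2}\,\mathrm{diag}(h_i+d_i).\tag{B.3}$$
Off $B$ we have $h_i+d_i\le5H_i$. So it remains to treat pairs that meet $B$.

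*Step 3: edges that meet $B$.* This step adapts the idea of the edge decomposition of Le et al. (2017). We claim that each such edge can be assigned to one of its endpoints so that a node in $B$ receives at most 12 edges, and a node $j\notin B$ at most $\lceil12h_j/\bar\mu\rceil$.

Let $A(I,J)$ count the edges with one end in $I$ and the other in $I\cup J$. If the claim fails, Hall's theorem gives a nonempty $I\subset B$ and a set $J\subset B^c$ with
$$A(I,J)>12v,\qquad v:=|I|+h_J/\bar\mu .$$
Under (B.2), this implies $v\le d_I\le\mu_I\le n\bar\mu^{-3}$.

Fix disjoint nonrandom sets $I\neq\emptyset$ and $J$ with $v\le\mu_I\le n\bar\mu^{-3}$. By (A.3) and $\mu_J\le\bar\mu v$, we have $\mathbb EA(I,J)\le2\bar\mu\mu_I^2/n$. The event $\{I\subset B\}$ is decreasing in the edges, and $\{A(I,J)>12v\}$ is increasing. By Harris's inequality and Chernoff's bound, both occur with probability at most
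$$e^{-c_1\mu_I}\Big(\frac{2e\bar\mu\mu_I^2}{12nv}\Big)^{12v}\le\Big(\frac{C\bar\mu v}n\Big)^{12v}\le\Big(\frac vn\Big)^{6v}\le\Big(\frac kn\Big)^{6k},\qquad k=|I|+|J|\le v.$$
The first inequality maximizes over $\mu_I$. The other two use $v/n\le\bar\mu^{-3}$.

There are at most $(2en/k)^k$ pairs with a given $k$. So the total probability is at most $\sum_{1\le k\le n\bar\mu^{-3}}(k/n)^{4k}\le n^{-3}$, which proves the claim.

*Step 4: conclusion.* Each node $j$ receives at most $CH_j/\bar\mu$ edges. For $a\in\mathbb R^n$ and an edge $\{i,j\}$ assigned to $j$, use $2|a_ia_j|\le\sqrt{\bar\mu}\,a_j^2+a_i^2/\sqrt{\bar\mu}$. Summing over the edges that meet $B$ gives at most $C\bar\mu^{-1/2}a'Ha$.

Next, by (A.3), (B.2) and part (a),
$$\sum_{i\in B}\sum_j\Omega_{ij}|a_ia_j|\le\frac{a'Ha}n\Big(\sum_{i\in B}\frac{\mu_i^2}{H_i}\Big)^{1/2}\Big(\sum_j\frac{\mu_j^2}{H_j}\Big)^{1/2}\le C\bar\mu^{-3/2}a'Ha .$$
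Finally, apply (B.3) to the restriction of $a$ to $B^c$. Together these bounds give $|a'(A-\Omega)a|\le C\bar\mu^{-1/2}a'Ha$, which is (b). ∎

### B.2 The eigenvectors and the instruments

Let $N=X'H^{-1/2}\hat\Xi$. Let $F$ be given by (2.1) with $S$ equal to the set of all nodes.

**Lemma B.2.** *On the event of Lemma B.1:*

*(a) $|\hat\lambda_K|\asymp\lambda$, all singular values of $N$ are of order $\kappa^{-1/2}$, and $\|\hat\Lambda-N'PN\|\le C\bar\mu^{-1/2}$.*

*(b) $\max_j\|f_j\|^2\le CK/(n\bar\mu)$, $\|H^{1/2}F\|\le1$ and $\sigma_{\min}(F'X)\ge c\kappa^{-1/2}$.*

*Proof.* Let $Y=H^{-1/2}X$. By (A.1), $\sum_jx_jx_j'/h_j$ lies between two constant multiples of $G/\kappa$. The nodes of $\mathcal E$ contribute to this sum, and to $Y'Y$, a matrix of norm at most $Cn/(\alpha T)^2\le C/(\kappa\bar s)$. So all singular values of $Y$ are of order $\kappa^{-1/2}$.

The $K$th singular value of $H^{-1/2}\Omega H^{-1/2}=YPY'$ is therefore of order $\lambda$. Since $\bar\mu^{-1/2}=\lambda(K\bar s)^{-1/2}$, Weyl's inequality gives $|\hat\lambda_K|\asymp\lambda$. The bound on $\hat\Lambda-N'PN$ is immediate from Lemma B.1(b).

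The eigenvalue equation gives
$$\hat\Xi=Y\Psi+\Delta,\qquad\Psi=PN\hat\Lambda^{-1},\qquad\|\Delta\|\le C(K\bar s)^{-1/2}.$$
Thus $\|Y\Psi\|\le2$ and $\|\Psi\|\le C\sqrt\kappa$. From $N'\Psi=I-\hat\Xi'\Delta$ we get $\sigma_{\min}(N)\ge c\kappa^{-1/2}$. Also $\|N\|\le\|Y\|$. This proves (a).

For (b), note that $\mathrm{tr}H\asymp n\bar\mu$, and that $H^{1/2}F=\mathrm{diag}(g_j)\hat\Xi$ with
$$g_j=\Big(1+\|\hat\Xi_j\|\sqrt{\mathrm{tr}(H)/(KH_j)}\Big)^{-1}\le1.$$
The first two claims follow from this and (2.1).

For the third, the rows of $Y\Psi$ satisfy
$$\|\hat\Xi_j-\Delta_j\|^2\le\frac{C\kappa\theta_j^2}{H_j}\le\frac{CK}{n\bar\mu}\cdot\frac{h_j^2}{H_j}.$$
So $g_j\ge c$ whenever $j\notin\mathcal E$ and $\|\hat\Xi_j\|>2\|\Delta_j\|$. Over all other nodes,
$$\sum\|\hat\Xi_j\|^2\le C\|\Delta\|_F^2+CK/\bar\mu\le C/\bar s\le1/2.$$
Hence $\hat\Xi'\mathrm{diag}(g_j)\hat\Xi\succeq(c/2)I$. It follows that $F'X\Psi=\hat\Xi'\mathrm{diag}(g_j)(\hat\Xi-\Delta)$ has smallest singular value at least $c/4$. The claim follows from $\|\Psi\|\le C\sqrt\kappa$. ∎

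## Appendix C: Vertex Hunting and Proof of Theorem 3.1

### C.1 The random split

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $K\times K$ matrices of norm at most $R$, and suppose its mean has smallest eigenvalue $m$. Then the sum has smallest eigenvalue below $m/2$ with probability at most $Ke^{-m/(8R)}$.

By (A.2), $T/K\ge c\sqrt n$. So this bound and its scalar version show that, with probability at least $1-CKe^{-c\sqrt n}\ge1-Cn^{-3}$, both groups satisfy
$$|S|\ge\frac n4,\qquad\sum_{i\in S}x_i\ge\frac14\sum_ix_i\ \text{ entrywise},\qquad\sum_{i\in S}\frac{\theta_i^2\pi_i\pi_i'}{\theta_i+\bar\theta}\succeq\frac{cT}KI .$$
Each subnetwork is then a DCMM model satisfying Assumptions 1–2 with a larger constant. Its values of $T,\bar\theta,b,\alpha,h_i$ and $\bar s$ are comparable to those of the full network.

Let $\mathcal G_0$ be the event that this holds and that Lemma B.1 applies to all three networks. On $\mathcal G_0$, Lemma B.2 gives
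$$\hat s_i\asymp\bar s\min\{d_i/\bar\mu,1\}.\tag{C.1}$$
We also have $\|H^{1/2}F_S\|\le C$. Indeed, $H_j\le CH_j^S$ for $j\in S$ outside the exceptional sets of the full network and of $S$. The remaining nodes have $\sum H_j\le Cn$, so they contribute at most $CK/\bar\mu\le C$ to $\|F_S'HF_S\|$.

### C.2 The variables $Z_i$

We use two published inequalities.

* If $\xi_j$ are independent centered vectors with $\|\xi_j\|\le1$ and $\sum\mathbb E\|\xi_j\|^2\le v$, then $\mathbb P(\|\sum\xi_j\|\ge t)\le2\exp\{-t^2/(2v+2t/3)\}$ (Pinelis and Sakhanenko, 1986).
* If $\phi_i\ge0$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb E\prod\phi_i\le\prod(\mathbb E\phi_i^2)^{1/2}$ (Finner, 1992).

For $i\notin S$, let $\zeta_i=\sum_{j\in S}(A_{ij}-\Omega_{ij})f_j$ and $\psi_i(t)=t^2/(2\mu_i+2t/3)$. Define
$$Z_i^{(1)}=\psi_i\Big(\frac{\|\zeta_i\|}{\max_{j\in S}\|f_j\|}\Big),\qquad Z_i^{(2)}=\psi_i(|d_i-\mathbb Ed_i|),\qquad Z_i=1+\frac{Z_i^{(1)}+Z_i^{(2)}}{12}.$$
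We set $Z_i^{(1)}=0$ if $F_S$ is zero or undefined.

Given the split and the edges inside $S$, the variables $Z_i^{(1)}$, $i\notin S$, are independent with tails at most $2e^{-z}$. So their conditional moments satisfy $\mathbb Ee^{Z_i^{(1)}/2}\le3$. The same moment bound holds for $Z_i^{(2)}$, and Finner's inequality gives $\mathbb E\exp(\sum_IZ_i^{(2)}/4)\le3^{|I|}$. Apply Hölder's inequality with three factors, one for each group and one for the degrees. This gives (3.1), since $3e\le9$.

On $\mathcal G_0$, the definitions imply
$$\|\zeta_i\|\le C\sqrt{K/(n\bar\mu)}\,(\sqrt{\mu_iZ_i}+Z_i),\qquad|d_i-\mu_i|\le C(\sqrt{\mu_iZ_i}+Z_i).\tag{C.2}$$

For nonrandom $z_i$ and an integer $m\ge1$, (3.1) gives
$$\mathbb P\big(\#\{i:Z_i>z_i\}\ge m\big)\le\sum_{|I|=m}\prod_{i\in I}9e^{-z_i}\le\Big(\frac{25}m\sum_ie^{-z_i}\Big)^m.\tag{C.3}$$
For $z_i=9\log(en/m)$, this is at most $(m/(en))^{4m}\le n^{-4}$. So with probability at least $1-n^{-3}$,
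$$\#\{i:Z_i>9\log(en/m)\}<m\qquad\text{for all }1\le m\le n.\tag{C.4}$$
Let $\mathcal G$ be the intersection of $\mathcal G_0$ and (C.4). The rest of this appendix is deterministic on $\mathcal G$.

### C.3 The embedding

Let $M=F_S'XP$. By Lemma B.2(b), $\|M^{-1}\|\le C\sqrt\kappa/\beta$. By Lemma B.1(b) and $\|H^{1/2}F_S\|\le C$,
$$F_S'AH^{-1/2}\hat\Xi=MN+E,\qquad\|E\|\le C\bar\mu^{-1/2}.$$
For $i\notin S$ we have $\sum_jA_{ij}f_j=Mx_i+\zeta_i$. Therefore
$$N\hat y_i=(I+M^{-1}EN^{-1})^{-1}(x_i+M^{-1}\zeta_i),\qquad\|M^{-1}EN^{-1}\|\le C(K\bar s)^{-1/2}.$$
Since $\|M^{-1}\|\sqrt{K/(n\bar\mu)}\le C/(\lambda\alpha T)$, the bounds (C.2) and (A.1) yield
$$\frac{\|N\hat y_i-x_i\|}{\theta_i}\le\frac C{\sqrt{K\bar s}}+\frac{C(\sqrt{\mu_iZ_i}+Z_i)}{\lambda\mu_i}\le\frac C{\sqrt K}\Big(\sqrt{\frac{Z_i}{s_i}}+\frac{Z_i}{s_i}\Big).\tag{C.5}$$

Let $\gamma=\sqrt{n\bar d/K}$, and define
$$v_k=\gamma N^{-1}e_k/b(k),\qquad r_i=\gamma N^{-1}x_i/\mu_i=\sum_k\frac{x_i(k)b(k)}{\mu_i}\,v_k .$$
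The singular values of $\gamma N^{-1}$ are of order $\alpha T$. So those of $V=[v_1,\dots,v_K]$ lie in an interval $[\sigma_-,\sigma_+]$ with constant positive endpoints. Each $r_i$ lies in the simplex $\mathcal S$ with vertices $v_k$, and $\|r_i-v_k\|\le C\|\pi_i-e_k\|_1$.

We claim that whenever $d_i>0$,
$$\|\hat r_i-r_i\|\le C\sqrt{Z_i/(K\hat s_i)},\tag{C.6}$$
where $C$ depends only on $C_0$. Let $c_2$ be a small constant.

If $Z_i\le c_2\mu_i$, then $|d_i/\mu_i-1|\le C\sqrt{Z_i/\mu_i}\le1/2$, and $\hat s_i\asymp s_i$. The claim follows from the first bound in (C.5) and the identity
$$\hat r_i-r_i=\gamma N^{-1}(N\hat y_i-x_i)/d_i+(\mu_i/d_i-1)r_i .$$

If $Z_i>c_2\mu_i$, then $d_i\le CZ_i$, so $\sqrt{Z_i/(K\hat s_i)}\ge c/\lambda$. Moreover,
$$\|N\hat y_i\|\le2\sum_jA_{ij}\|M^{-1}f_j\|\le Cd_i/(\lambda\alpha T).$$
Hence $\|\hat r_i\|+\|r_i\|\le C/\lambda$, and the claim follows again.

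### C.4 Vertex hunting

We first establish two facts, with $\eta=C\rho/\sqrt K$.

(i) *Each $\hat r_i$ is within $\hat\rho_i$ of $\mathcal S$.* By (C.4), every nonempty $I$ contains a node $j$ with $Z_j\le9\log(en/|I|)$. Apply (C.6) to this node, with $\omega_1$ large.

(ii) *For each $k$, some node $j$ has $\|\hat r_j-v_k\|\le\eta$ and $\hat\rho_j\le\eta$.* Take the set $I$ attaining the minimum for $k$ in the definition of $\rho$, and let $m=\lceil|I|/2\rceil$. By (C.4), some $I'\subset I$ of size $m$ satisfies
$$Z_j\le9\log(en/m)\le18\rho^2s_j\le c_2\mu_j,\qquad j\in I'.$$
These nodes have $d_j>0$, $\hat s_j\asymp s_j$ and $\|\hat r_j-v_k\|\le C\rho/\sqrt K$. Using $I'$ in the definition of $\hat\rho_j$ proves (ii).

We now show by induction that the algorithm selects points within $C_3\eta$ of distinct vertices, where $C_3=3+768\sigma_+^2/\sigma_-^2$. The convexity argument follows Gillis and Vavasis (2014).

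Suppose the vertices indexed by a proper subset $J$ of $\{1,\dots,K\}$ have been found, and let $p_l=\mathcal Pv_l$. Replacing these columns of $V$ by their estimates changes $V$ by at most $\sqrt KC_3\eta\le\sigma_-/4$, because $\rho\le c_*$. Hence $\|\mathcal PVz\|\ge\sigma_-\|z\|/2$ for $z$ supported off $J$, while $\|p_l\|\le\sigma_-/4$ for $l\in J$. In particular,
$$R:=\max_l\|p_l\|\in[\sigma_-/2,\sigma_+],\qquad\|p_k-p_l\|\ge\sigma_-/4\quad\text{for }k\notin J,\ l\ne k.$$

By (ii), the largest score is at least $R-3\eta$. Let $i$ be the selected node. By (i), $\|\hat r_i-Vw\|\le\hat\rho_i$ for some probability vector $w$. With $p=\sum_lw_lp_l$, we get $\|p\|-\hat\rho_i\ge R-3\eta$. Since $\|p\|\le R$, this gives $\hat\rho_i\le3\eta$ and
$$\sum_lw_l\|p_l-p\|^2=\sum_lw_l\|p_l\|^2-\|p\|^2\le6\sigma_+\eta .$$

Let $p_k$ be nearest to $p$. Then $\|p_k\|\ge R-3\eta-\sqrt{6\sigma_+\eta}>\sigma_-/4$, so $k\notin J$. Every other $p_l$ is at distance at least $\sigma_-/8$ from $p$, so $1-w_k\le384\sigma_+\eta/\sigma_-^2$. Thus
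$$\|\hat r_i-v_k\|\le3\eta+2\sigma_+(1-w_k)\le C_3\eta,$$
which completes the induction.

### C.5 Reconstruction

After relabeling, $N\hat v_k=\gamma(e_k+z_k)/b(k)$ for vectors $z_k$ with $\|z_k\|_1\le\sqrt K\|z_k\|\le C\rho$. By Lemma B.2(a),
$$\frac{b(k)^2}{\gamma^2}\hat v_k'\hat\Lambda\hat v_k=(e_k+z_k)'P(e_k+z_k)+O(\kappa\bar\mu^{-1/2})=1+O(\rho).$$
Here we used $P_{kk}=1$, $\|P\|_{\max}\le C_0$ and $\kappa\bar\mu^{-1/2}=\beta(K\bar s)^{-1/2}\le C\rho$.

So each column of $N\hat U-I$ has $\ell^1$ norm at most $C\rho\le1/2$. It follows that
$$\|\hat U^{-1}\hat y_i-x_i\|_1\le C\rho\theta_i+2\sqrt K\|N\hat y_i-x_i\|.$$
Taking positive parts and normalizing gives $\|\tilde\pi_i-\pi_i\|_1\le2\|\hat U^{-1}\hat y_i-x_i\|_1/\theta_i$. Now (C.5) proves (3.2) when $Z_i\le s_i$. When $Z_i>s_i$, (3.2) holds because its left side is at most 2. ∎

## Appendix D: Rates of Convergence of Purified Mixed-SCORE

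### D.1 Proof of Theorem 3.2

Decrease $c_*$ so that $C_1c_*\le1/6$. Suppose first that $\rho>c_*$. If $\rho_+\ge c_*/2$, then $u>C\rho_+\ge2$ and $\mathcal N(u)=0$. Otherwise $u_0\ge c_*/(2C_0)$, and so $CQ(c)\ge1$. In both cases the claim is trivial.

We may therefore assume that Theorem 3.1 applies. The event $\mathcal G^c$ contributes at most $Cn^{-3}$. Fix $u$ with $4C_1\rho_+<u\le1$.

*Step 1: the bound by $Q$.* We show that
$$\mathbb E[\mathcal N(2u)1_{\mathcal G}]\le CQ(cu).\tag{D.1}$$
If $u<2C_1\rho$, then $u<4C_0C_1u_0$. So $Q(cu)\ge1/C_0$, and (D.1) holds.

Assume now that $u\ge2C_1\rho$. A node with final error above $2u$ either has pilot error above $u$, or is rounded and has $\hat\delta_i>u$. By (3.1)–(3.2), the expected fraction of the first kind is at most $9Q(u/(2C_1))$.

The number of nodes of the second kind is at most the largest rank $R_i$ among them. By (2.3), this is at most $\omega_2n\hat Q(u/\omega_2)$. To bound its mean, note that for $z\in[0,1]$,
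$$\mathbb Ee^{-z\min(d_j,\bar\mu)}\le e^{-z\bar\mu}+e^{-(1-e^{-z})\mathbb Ed_j}\le2e^{-z\min(\mu_j,\bar\mu)/4}.$$
Take $z=c\bar su^2/(\ell_K\bar\mu)$, which is at most 1 for small $c$ by (A.2). With (C.1), this gives $\mathbb E[\hat Q(u/\omega_2)1_{\mathcal G}]\le2Q(cu)$ and proves (D.1).

*Step 2: few nodes are kept.* Let $\hat k$ be the largest rank among kept nodes with $\hat\delta_i>2u$, or 0 if there is none. The number of such nodes is at most $\hat k$. We show that
$$\mathbb E[\hat k1_{\mathcal G}]\le2n\epsilon(u)+C.\tag{D.2}$$

Let $c_4=\min\{1/400,1/C_0\}$. Fix an integer $k$ with $2n\epsilon(u)<k\le n$. Define the nonrandom number $t_k\ge u_0$ by $nQ(t_k)=c_4k$. Put
$$z_j=s_jt_k^2/\ell_K,\qquad\Sigma_k=\sum_je^{-z_j}1\{d_j\le2\mu_j\}.$$
By Markov's inequality, $\mathbb P(d_j\le2\mu_j)\ge1/2$. Finner's inequality then gives
$$\mathbb Ee^{-\Sigma_k/2}\le\prod_j(1-e^{-z_j}/4)^{1/2}\le e^{-c_4k/8}.$$
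Combining this with (C.3), we obtain
$$\mathbb P(\Sigma_k\le c_4k/8)\le e^{-c_4k/16},\qquad\mathbb P\big(\#\{j:Z_j>z_j\}\ge k/2\big)\le(50c_4)^{k/2}\le e^{-k}.\tag{D.3}$$

Suppose that $\mathcal G$ holds, $\hat k=k$ and $\Sigma_k>c_4k/8$. Let $t>2u$ be the value of $\hat\delta_i$ at a kept node of rank $k$. By (C.1), there is a constant $C_2$ such that $d_j\le2\mu_j$ implies $\hat s_j\le C_2^2s_j$. Take $\omega_2\ge\max\{8/c_4,8C_0C_1C_2\}$. Then (2.3) gives
$$n\hat Q(t/\omega_2)<k/\omega_2<\Sigma_k\le n\hat Q(t_k/C_2).$$
Hence $t>8C_0C_1t_k\ge8C_0C_1u_0$. Also $t>8C_1\rho_+$, and so $C_1\rho\le t/4$.

Of the $k$ nodes with $\hat\delta_j\ge t$, more than $k/2$ have $\delta_j\le u<t/2$. Their pilot errors exceed $t/2$. By (3.2),
$$Z_j>s_jt^2/(16C_1^2)\quad\text{for more than }k/2\text{ nodes}.\tag{D.4}$$
The right side exceeds $z_j$, so the second event in (D.3) occurs.

We conclude that $\mathbb P(\hat k=k,\mathcal G)\le e^{-c_4k/16}+e^{-k}$. Multiplying by $k$ and summing proves (D.2).

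*Step 3: the bound by $\epsilon$.* Let $u\le2/3$. Consider a node with $\delta_i\le u$ that is not among the kept nodes counted in Step 2. Let $e_l$ be a basis vector nearest to $\pi_i$.

If $e_l$ is the unique basis vector nearest to $\tilde\pi_i$, the final error is at most $3u$, whether the node is kept or rounded. Otherwise $\tilde\pi_i(l)\le1/2$, so the pilot error is at least $1-u\ge1/3$. On $\mathcal G$, this forces $Z_i\ge s_i/(36C_1^2)$. By (3.1) and (D.2),
$$\mathbb E[\mathcal N(3u)1_{\mathcal G}]\le3\epsilon(u)+C/n+CQ(c).$$
Together with (D.1), this proves the theorem for arguments in $(12C_1\rho_+,2]$. For larger arguments $\mathcal N$ vanishes. ∎

### D.2 Proof of Theorem 3.3

We have $\mathcal L_q\le\int_0^2\mathcal N(u)\,qu^{q-1}du$. Use $\mathcal N\le1$ for $u\le C\rho_+$. For larger $u$, use Theorem 3.2 with $c\le1/3$, so that $\epsilon(u/3)\le\epsilon(cu)$. Changing variables from $u$ to $cu$ gives the bound.

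Now suppose $\theta_{\min}\ge\bar\theta/C_0$. Then $s_j\ge\bar s/C_0$ and $u_0^2\le C\ell_K/\bar s$. In Step 2, suppose that $\mathcal G$ holds and $\hat k=k>2n\epsilon(u)$. Since $\hat s_j\le C\bar s$, rule (2.3) implies
$$t^2>c\,\omega_2^2\,\ell_K\log(\omega_2n/k)/\bar s,$$
where $c$ does not depend on $\omega_2$.

For large $\omega_2$, this again gives $C_1\rho\le t/4$, and hence (D.4). It also makes (D.4) contradict (C.4) with $m=\lceil k/2\rceil$. So $\hat k\le2n\epsilon(u)$ on $\mathcal G$, which removes the term $n^{-1}$. ∎

## Appendix E: Proof of Theorem 3.4

The upper bound follows from Theorem 3.3 and a change of variables. Indeed, $Q(u)\le Q_0(cu)$ and $\epsilon_a\ge1/n$ on $[0,1)$. Moreover $Q_0(u)\ge e^{-Cnu^2}$, so $\mathcal R_q(a)\ge cn^{-2}$.

For the lower bound, order the nodes so that $\theta_1\le\dots\le\theta_n$. Write $Q_0(u)=n^{-1}\sum_ie^{-\varsigma_iu^2}$, where $\varsigma_i\asymp\beta^2T\min(\theta_i,\bar\theta)$ is nondecreasing in $i$.

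*Step 1: anchors.* Call the first $n_0=\lfloor3n/4\rfloor$ nodes *free*. They satisfy $\theta_i\le4\bar\theta$. The other nodes, the *anchors*, are made pure and assigned to the communities cyclically. Since $n\ge T\ge16K$, each community gets at least $n/(8K)$ anchors.

By Jensen's inequality, the weights $\theta_i^2/(\theta_i+\bar\theta)\le1$ sum to at least $T/2$. So the anchors of each community carry weight at least $T/(8K)-1\ge T/(16K)$. Whatever the free memberships are, $I/16\preceq G\preceq KI$ and $T/C_*\le b(k)\le C_*T$. By Lemma 3.1(c), $\rho_+=0$.

Relabel any given estimator so as to minimize its loss on the anchors. Suppose a different labeling attains $\mathcal L_q$. The two labelings compare the anchors of some community with two different basis vectors, so their losses on the anchors sum to at least $1/(8K)$. This gives $\mathcal L_q\ge1/(16K)$. In all cases the loss under our labeling is at most $64K\mathcal L_q$, so we may ignore relabeling.

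*Step 2: a block prior.* Take disjoint nonempty sets $J_l$ of free nodes and numbers $t_l\in[0,2]$. For a constant $C_5\ge1$ chosen below, let $w_l=\sum_{i\in J_l}e^{-C_5\varsigma_it_l^2}$.

Start with $\pi_i=e_1$ at every free node, and perturb the blocks independently, each with probability $1/2$. To perturb block $l$, choose $i\in J_l$ with probability $p_i=e^{-C_5\varsigma_it_l^2}/w_l$ and set $\pi_i=e_1+t_l(e_2-e_1)/2$. We claim that the Bayes risk is at least
$$\frac cn\sum_lt_l^q\min\{w_l,1\}.\tag{E.1}$$

Condition on all blocks except $l$. Let $\mathbb P_0$ be the law of $A$ when block $l$ is unperturbed, and let $L_i$ be the likelihood ratio when node $i$ is perturbed. By (3.4), this perturbation changes $\Omega_{ij}$ by at most $C\theta_i\theta_j\beta t_l$, while $\Omega_{ij}(1-\Omega_{ij})\ge c\theta_i\theta_j$. Hence
$$\mathbb E_0L_i^2\le\exp(C\beta^2t_l^2\theta_iT)\le\exp(C_5\varsigma_it_l^2),$$
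which fixes $C_5$. For $i\ne j$, the ratios $L_i$ and $L_j$ share only the variable $A_{ij}$, so $\mathbb E_0L_iL_j\le C$. Therefore $L=\sum_ip_iL_i$ satisfies $\mathbb E_0L^2\le C+1/w_l$.

For any test of whether block $l$ is perturbed, the two error probabilities sum to at least
$$\mathbb E_0\min(1,L)\ge\tfrac12(\mathbb E_0\sqrt L)^2\ge(2\mathbb E_0L^2)^{-1}\ge c\min\{w_l,1\}.$$
Apply this to the test that rejects when $\max_{i\in J_l}\|\hat\pi_i-e_1\|_1\ge t_l/2$. Whenever it errs, some node of $J_l$ has error at least $t_l/2$. Summing over $l$ proves (E.1).

*Step 3: the classification term.* Take the free nodes as singleton blocks, with $t_l=2$. All nodes remain pure, so the prior is supported on $\mathcal C(a)$. The free nodes have the smallest $\varsigma_i$, so (E.1) is at least $cQ_0(2\sqrt{C_5})$.

*Step 4: blocks at all scales.* Define the nonincreasing sequence
$$\tau_k^2=\max_{k\le j\le n}\frac{\log(ej/k)}{\varsigma_j}.$$
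For each $l$ with $k_l:=4l-3\le n$, let $j_l$ attain the maximum for $k=k_l$. Give block $l$ the size $n_l=\lfloor\sqrt{j_l/k_l}\rfloor\ge1$. For every $j\le n$,
$$\sum_{l:j_l\le j}n_l\le\sqrt j\Big(1+\frac14\int_1^j\frac{dx}{\sqrt x}\Big)=\frac{j+\sqrt j}2\le\min\{j,3n/4\}.$$
So if we lay out the blocks consecutively in increasing order of $j_l$, then $J_l\subset\{1,\dots,\min(j_l,n_0)\}$.

Set $t_l=\min\{a_l,\tau_{k_l}/\sqrt{2C_5}\}$. Block $l$ contains at most one mixed node, and that node has $\delta_i\le a_l$. So the prior is supported on $\mathcal C(a)$. Moreover, $w_l\ge n_l(ej_l/k_l)^{-1/2}\ge1/(2\sqrt e)$. By (E.1), the minimax risk is at least
$$\frac cn\sum_l\min\{a_l,\tau_{k_l}\}^q.\tag{E.2}$$

*Step 5: comparison with $\mathcal R_q(a)$.* For $u\ge2\tau_k$,
$$nQ_0(u)\le k-1+\sum_{j\ge k}\Big(\frac k{ej}\Big)^{u^2/\tau_k^2}\le k-1+2ke^{-u^2/\tau_k^2}\le2k.\tag{E.3}$$
Let $m(u)$ be the number of blocks with $\min\{a_l,2\tau_{k_l}\}>u$. For $l=m(u)+1$, we have $k_l>n$, or $a_l\le u$, or $2\tau_{k_l}\le u$. In each case,
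$$n\min\{\epsilon_a(u),Q_0(u)\}\le2k_l=8m(u)+2.$$
So the set where $m(u)\ge1$ contributes to $n\mathcal R_q(a)$ at most
$$10\int_0^\infty m(u)u^{q-1}du\le C\sum_l\min\{a_l,\tau_{k_l}\}^q.$$

Where $m(u)=0$, the integrand vanishes unless $2\tau_1\le u<a_1$. On that interval, (E.3) with $k=1$ gives $nQ_0(u)\le2e^{-u^2/\tau_1^2}$. This contributes at most $C\min\{a_1,\tau_1\}^q$.

Hence (E.2) is at least $c\mathcal R_q(a)$. Averaging this bound with the one from Step 3 completes the proof. ∎
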